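# How Informative Can Background Knowledge Be for an r-Robust Table?

Claude

*Autonomous unpublished manuscript*

## Abstract

A bucketized table is $r$-robust, in the sense of Wong et al., if an adversary who knows the distribution of the sensitive value given the quasi-identifier computes no linkage probability above $1/r$. We ask how informative this distribution can be when it is accurate for the table, all values are sensitive, and an $r$-robust bucketization still exists. We show that the least possible conditional entropy lies between $\ln(r/13.5)$ and $\ln r$. Over tables of any size with at most $m$ values, the least possible error of guessing from the distribution alone is
$$(1+o(1))\,\frac{\ln r+(1-1/r)\ln\ln m}{\ln m}$$
as $m\to\infty$, uniformly for $2\le r\le m$. For fixed $r$ this tends to zero. The main tool is an inequality for permanents. If a permutation of $N$ elements is drawn with probability proportional to a product of nonnegative pair weights, and no pair has probability above $\varepsilon$, then no permutation has probability above $(13.5\,\varepsilon)^N$. The constant cannot be lowered below $2e$.

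## 1. Introduction

A hospital that releases patient records can hide who has which disease by dividing the records into groups and listing each group's diseases separately from its members. An adversary who knows which diseases are common in which parts of the population can partly undo this. Wong, Fu, Wang, Xu, Pei and Yu [15] study the worst case, where this knowledge is accurate. They call a release *$r$-robust* if all of the adversary's linkage probabilities are at most $1/r$, and they propose an algorithm, ART, for producing such releases.

They do not ask when an $r$-robust release exists. One might expect none to exist if the background knowledge by itself already exceeds the threshold $1/r$. This is false.

**Example 1 (Knowledge above the threshold).** Consider eight tuples in four groups.

| Group | First tuple | Second tuple |
|---|---|---|
| $L_1$ | Miner, Asthma | Miner, Flu |
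| $L_2$ | Miner, Asthma | Clerk, Flu |
| $L_3$ | Clerk, Asthma | Clerk, Gout |
| $L_4$ | Clerk, Asthma | Clerk, Ulcer |

An accurate adversary knows that a miner has Asthma with probability $2/3$. In $L_1$, $L_3$ and $L_4$ the two members look alike. In $L_2$ the two possible assignments have the equal weights $\frac23\cdot\frac15$ and $\frac13\cdot\frac25$. So the release is 2-robust. ∎

How far can this go? Can an $r$-robust release exist when the background knowledge nearly determines the table? In such a table the true assignment of values has a very large weight. We therefore need to know whether a group can have one very likely assignment although each single linkage is unlikely.

**Example 2 (One likely assignment).** A group has $N\ge2$ tuples and distinct values $x_1,\dots,x_N$. Tuple $i$ has prior probability $1/2$ for each of $x_i$ and $x_{i+1}$, with indices modulo $N$. Only two assignments are possible. The group is 2-robust, yet the adversary guesses all $N$ values at once with probability $1/2$. ∎

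We make three contributions.

First, we show that Example 2 has no analogue for large $r$. In an $r$-robust group of $N$ tuples, every assignment has probability at most $(13.5/r)^N$ (Theorem 1 and Corollary 1). This holds for arbitrary priors and repeated values. It is informative for $r>13.5$ and optimal up to the constant.

Second, we deduce a necessary condition on the table. If the knowledge is accurate and all values are sensitive, an $r$-robust release requires the conditional entropy of the sensitive value to be at least $\ln(r/13.5)$ (Theorem 2). Entropy $\ln r$ is attainable.

Third, under the same assumptions we determine the least possible guessing error to first order as the number of values grows (Theorem 3). In particular, for every $r$ there is a large table with an $r$-robust release in which the background knowledge alone gives the right value for 99% of the individuals.

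## 2. Problem Definition

We use the model of [15]. A table $T$ has $n$ tuples. Fix a set of quasi-identifier (QI) attributes. Each tuple $t$ has a *signature* $s_t$, which lists its values on these attributes, and a sensitive value $t.X$. Every value of $X$ is treated as sensitive. Throughout, $r\ge2$ is an integer and entropies are in nats.

A *bucketization* partitions $T$ into *A-groups* and publishes the members and the multiset of sensitive values of each group. The adversary holds a *QI based distribution*, which gives a probability $p(s:x)$ for each signature $s$ and value $x$. From these the adversary computes a linkage probability $p(t:x)$, as described in Section 3. An A-group, or a bucketization, is *$r$-robust* if $p(t:x)\le1/r$ for all its tuples $t$ and all $x$.

We call the distribution *accurate* if $p(s:x)$ is the fraction of the tuples of $T$ with signature $s$ that have value $x$.

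**Definition 1 (Eligibility).** $T$ is *$r$-eligible* if it has a bucketization that is $r$-robust for the accurate distribution.

**Definition 2 (Entropy and error).** For the accurate distribution, put
$$H(T)=\frac1n\sum_{t}\ln\frac1{p(s_t:t.X)},\qquad \operatorname{err}(T)=\frac1n\sum_t\Big(1-\max_x p(s_t:x)\Big).$$
For $m\ge r$, let $\delta(r,m)$ be the infimum of $\operatorname{err}(T)$ over all $r$-eligible tables with at most $m$ distinct sensitive values. The numbers of tuples and signatures are unrestricted.

Thus $H(T)$ is the conditional entropy of the value given the signature. The quantity $\operatorname{err}(T)$ is the fraction of individuals for whom the best guess from the background knowledge alone is wrong. Our problem is to find how small these two quantities can be for an $r$-eligible table.

Wong et al. require robustness for several attribute sets at once. Our lower bounds apply to each of those sets, and our constructions need only one QI attribute.

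## 3. Probability Formulation

Let $L$ be an A-group with tuples $t_1,\dots,t_N$ and values $\gamma_1,\dots,\gamma_N$, not necessarily distinct. A *possible world* $w$ assigns this multiset of values to the tuples. Following [15],
$$p(w)=\prod_{i}p(s_{t_i}:w(t_i)),\qquad p(w\mid L)=\frac{p(w)}{Z},\qquad Z=\sum_{w'}p(w'). \tag{1}$$
We assume $Z>0$, which holds whenever the distribution is accurate. The linkage probability $p(t:x)$ is the probability that $w(t)=x$ under $p(\cdot\mid L)$.

**Definition 3 (Weighted permutation).** Let $A$ be a nonnegative $N\times N$ matrix with $\operatorname{per}A>0$. The *$A$-weighted permutation* is the random permutation $\sigma$ whose law is proportional to $A(\sigma)=\prod_iA_{i\sigma(i)}$. Its *marginals* are $\mu_{ij}=\Pr[\sigma(i)=j]$.

Take $A_{ij}=p(s_{t_i}:\gamma_j)$. Every possible world arises from the same number of permutations, so the world $t_i\mapsto\gamma_{\sigma(i)}$ has law (1). Moreover $\mu_{ij}\le p(t_i:\gamma_j)$. Hence an $r$-robust group has all $\mu_{ij}\le1/r$.

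## 4. Limits on Data Publishing

### 4.1 Theoretical Property

**Theorem 1.** *Let $\sigma$ be an $A$-weighted permutation with marginals $\mu$, and let $F\in[0,1]^{N\times N}$. Suppose that*
$$\frac1N\sum_{i,j}\mu_{ij}^2\le q\qquad\text{and}\qquad\frac1N\sum_{i,j}\mu_{ij}F_{ij}\le q .$$
*Then*
$$\mathbb E\prod_iF_{i\sigma(i)}\le(13.5\,q)^N .$$

**Proof:** See the Appendix. ∎

If the $\sigma(i)$ were independent, the second hypothesis alone would give the bound $q^N$. The theorem says that when the marginals are small on average, the dependence costs only a constant factor per row.

**Corollary 1.** *Let $L$ be an A-group of $N$ tuples that is $r$-robust for some QI based distribution, accurate or not. Under that distribution:*

*(a) Every possible world has $p(w\mid L)\le(13.5/r)^N$.*

*(b) Fix one guessed value for each tuple, and let $Y$ be the number of correct guesses. Then $\Pr[Y\ge y]\le27^N r^{-y}$ for all $y$.*

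**Proof:** Since $\mu_{ij}\le1/r$, the first hypothesis of Theorem 1 holds for every $q\ge1/r$. For (a), take $q=1/r$ and let $F_{ij}$ be the indicator of $\gamma_j=w(t_i)$. For (b), take $q=2/r$, and let $F_{ij}$ be $1$ if $\gamma_j$ is the guess for $t_i$ and $1/r$ otherwise. This gives $\mathbb E\,r^{Y}\le27^N$, and Markov's inequality finishes the proof. ∎

### 4.2 Entropy of an Eligible Table

Let $D_t$ be the Kullback–Leibler divergence of $p(t:\cdot)$ from $p(s_t:\cdot)$. It measures how far the release moves the adversary's belief about $t$.

**Theorem 2.** *If a bucketization of $T$ is $r$-robust for the accurate distribution, then*
$$H(T)\ \ge\ \max\Big\{0,\ \ln\frac r{13.5}\Big\}+\frac1n\sum_tD_t. \tag{2}$$
*Consequently, the infimum of $H(T)$ over $r$-eligible tables lies between $\ln(r/13.5)$ and $\ln r$.*

**Proof:** Consider an A-group $L$ of size $N$, and let $w$ be a random world with law (1). By subadditivity of entropy,
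$$\ln\frac1Z=-H(w)+\sum_{t\in L}\mathbb E\ln\frac1{p(s_t:w(t))}\ \ge\ \sum_{t\in L}D_t.$$
For the true world $w^*$ we have
$$\sum_{t\in L}\ln\frac1{p(s_t:t.X)}=\ln\frac1Z+\ln\frac1{p(w^*\mid L)}.$$
By Corollary 1(a), the last term is at least $N\max\{0,\ln(r/13.5)\}$. Summing over the groups gives (2).

A table of $r$ tuples with one signature and $r$ distinct values is $r$-eligible and has entropy $\ln r$. ∎

The condition is necessary but not sufficient. For instance, a value held by more than $n/r$ tuples rules out eligibility whatever the entropy.

### 4.3 Guessing Error of an Eligible Table

**Theorem 3.** *Let $\Lambda=\ln r+(1-1/r)\ln\ln m$. For all sufficiently large $m$ and all $2\le r\le m$,*
$$\delta(r,m)=\frac{\Lambda+O(\ln\Lambda)}{\ln m},$$
*where the implied constant is absolute.*

For fixed $r$, the least error is therefore asymptotic to $(1-1/r)\ln\ln m/\ln m$. If $m=\lfloor r^c\rfloor$ with $c\ge1$ fixed and $r\to\infty$, it tends to $1/c$.

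**Proof of the lower bound:** Fix an $r$-robust bucketization of an $r$-eligible table $T$. Put $\delta=\operatorname{err}(T)$ and $\delta_t=1-\max_xp(s_t:x)$. Let $a\le1/r$ be the linkage probability of $t$ to a value attaining this maximum. Merging all other values into one cannot increase the divergence, so
$$D_t\ge a\ln\frac a{1-\delta_t}+(1-a)\ln\frac{1-a}{\delta_t}\ge\Big(1-\frac1r\Big)\ln\frac1{\delta_t}-\ln2 .$$
By convexity, the average of $D_t$ is at least $(1-1/r)\ln(1/\delta)-\ln2$. Fano's inequality gives $H(T)\le\ln2+\delta\ln m$. Substituting both into (2) yields
$$\delta\ln m\ \ge\ \ln r+\Big(1-\frac1r\Big)\ln\frac1\delta-\ln54. \tag{3}$$
For large $m$ we have $\Lambda\ge1$. If $\delta\ln m\le\Lambda$, then $\ln(1/\delta)\ge\ln\ln m-\ln\Lambda$, and (3) gives $\delta\ln m\ge\Lambda-\ln(54\Lambda)$. If $\delta\ln m>\Lambda$, the same bound is trivial. ∎

The upper bound is proved in Section 5.2.

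## 5. Constructions

### 5.1 Rings

All our constructions use one kind of A-group.

**Definition 4 (Ring).** A *ring* is an A-group with distinct values, divided into $\ell\ge2$ layers indexed modulo $\ell$. Layer $u$ has $k_u$ tuples, whose true values form a set $V_u$. It has a *rate* $b_u>0$ and is either *rigid* or *free*. On the values of the group, the prior of a tuple in layer $u$ is proportional to these weights:

- $b_u$ on each value of $V_{u+1}$;
- $1$ on its own value if the layer is rigid, and $1$ on each value of $V_u$ if the layer is free;
- $0$ on the other values.

**Lemma 1.** *In each world of a ring that has positive probability, every layer has the same number $d$ of tuples that take a value from the next layer. Call $d$ the shift, and let $W_d$ be the total weight of the worlds with shift $d$. For $1\le d\le\min_uk_u$,*
$$\frac{W_d}{W_{d-1}}=\prod_{u\text{ rigid}}b_u(k_u-d+1)\prod_{u\text{ free}}\frac{b_u(k_u-d+1)}d. \tag{4}$$
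*A tuple in a rigid layer $u$ keeps its own value with probability $1-\mathbb E d/k_u$. Every other linkage to a value of a set $V_u$ has probability at most $1/k_u$.*

**Proof:** Suppose $d_u$ tuples of layer $u$ move to $V_{u+1}$. Counting the holders of $V_u$ gives $k_u-d_u+d_{u-1}=k_u$, so all $d_u$ are equal.

The movers of layer $u$ can be chosen in $\binom{k_u}d$ ways, and they contribute weight $b_u^d$. Once all movers are chosen, the values of $V_u$ can be assigned in $d!$ ways if $u$ is rigid and in $k_u!$ ways if $u$ is free. This gives (4).

Relabelling the tuples of one layer together with their values preserves all weights. So the tuples of a layer are equally likely to move, and a tuple of layer $u-1$ is equally likely to take each value of $V_u$. If $u$ is free, permuting $V_u$ alone also preserves the weights, so each tuple of layer $u$ is equally likely to take each value of $V_u$. ∎

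Rings show that Corollary 1 cannot be improved much.

**Proposition 1.** *For suitable QI based distributions the following hold.*

*(a) For every $c<2e$ and all sufficiently large $r$, there are arbitrarily large $r$-robust groups with a world of probability at least $(c/r)^N$.*

*(b) For every $r$, there are arbitrarily large $r$-robust groups in which $N/(r+1)$ given tuples all have their true values with probability $1/r$.*

**Proof:** (a) Fix $a\in(1,2)$ with $ae>c$. Take $\ell$ rigid layers of size $k=r+1$ and rate $1/a$. Then $W_d/W_{d-1}=((k-d+1)/a)^\ell$. As $\ell\to\infty$, the shift equals $k-1$ with probability tending to 1. The probability of keeping one's own value tends to $1/k<1/r$, so the ring is eventually $r$-robust.

The true world is the only one with shift 0. Its probability is $(1-o(1))(a^{k-1}/k!)^\ell$. The $N$-th root of this tends to $(a^{k-1}/k!)^{1/k}$, which is asymptotic to $ae/r$ as $r\to\infty$.

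(b) Alternate rigid layers of size 1 with free layers of size $r$, and choose the rates so that $W_1/W_0=r-1$. With probability $1/r$ the shift is 0, and then all rigid tuples keep their values. By symmetry, a tuple of a free layer moves with probability at most $1/r$. Lemma 1 covers the other linkages. ∎

Part (b) shows that a factor exponential in $N$ is needed in Corollary 1(b). It also shows that Corollary 1(a) does not extend to arbitrary subsets of a group.

### 5.2 Eligible Tables with Small Error

The adversary guesses every tuple of a rigid layer correctly. A tuple of a free layer will have a true value that is very rare for its signature. Formula (1) then favours worlds in which that tuple takes another value, and this forces a shift around the whole ring. In this way a few unpredictable tuples hide many predictable ones.

**Lemma 2.** *Let $h\ge1$ and $1\le g<\ell$ be integers. Put $k=rh$ and $k'=(r-1)h+r$, and let $M$ be a positive multiple of $k'$ such that*
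$$(M\ell/h^3)^g\ge3\,(r\ell)^\ell. \tag{5}$$
*Then there is an $r$-eligible table with $(\ell-g)k+gM$ values and*
$$\operatorname{err}(T)\le\Big(1+\frac2h\Big)\varphi+\frac2\ell,\qquad\text{where }\ \varphi=\frac{gk'}{(\ell-g)k+gk'} .$$

**Proof:** We build the table and its bucketization together.

*Step 1 (Rings).* Use $\ell-g$ rigid layers of size $k$ and rate $1/(k\ell)$, and $g$ free layers of size $k'$ and rate $M/(kh)$. Each rigid layer has a fixed set of $k$ values. Each free layer has a pool of $M$ values, divided into blocks of size $k'$. Different layers use disjoint values. For every way of choosing one block $V_u$ in each free layer, create $k\ell h$ identical A-groups with these layers.

A tuple in a rigid layer $u$ with value $x$ gets the signature $(u,V_{u+1},x)$, whose only *home value* is $x$. A tuple in a free layer $u$ gets the signature $(u,V_{u+1})$, whose home values are the whole pool of that layer. All combinations of blocks are used, so a signature $s$ occurs the same number $n_s$ of times with each of its home values. This number is a multiple of $k\ell h$.

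*Step 2 (Fillers).* For each signature $s$ of layer $u$, create $b_un_s$ further A-groups. Each contains one tuple $(s,x)$ for every $x$ in the set $V_{u+1}$ named by $s$.

The accurate distribution of $s$ is now proportional to $1$ on its home values and to $b_u$ on $V_{u+1}$. Hence the groups of Step 1 are rings.

*Robustness.* A filler group has one signature and at least $r$ values, all distinct, so it is $r$-robust. For a ring, put $d_0=(r-1)h+1$. If $1\le d\le d_0$, then $k-d+1\ge h$ and $(k'-d+1)/d\ge r/d_0\ge1/h$. By (4) and (5),
$$\frac{W_d}{W_{d-1}}\ge\Big(\frac1{r\ell}\Big)^{\ell-g}\Big(\frac M{rh^3}\Big)^g\ge3 .$$
Thus the shift equals $d_0-i$ with probability at most $3^{-i}$, and
$$\mathbb Ed\ge d_0-\sum_{i\ge1}i3^{-i}>(r-1)h .$$
By Lemma 1, a rigid tuple keeps its value with probability less than $1/r$. All other linkages have probability at most $1/r$ because $k,k'\ge r$.

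*Error.* Guess the home value for every rigid signature. Only free ring tuples and filler tuples can then be guessed wrongly. Since $|V_{u+1}|\le2k$, a rigid signature has at most $2/\ell$ filler tuples per ring tuple, and a free signature has at most $2/h$. A fraction $\varphi$ of the ring tuples are free, and the bound follows. ∎

**Proof of the upper bound in Theorem 3:** Put $\lambda=\ln m$, and note that $\Lambda\ge\frac12\ln\lambda\to\infty$. If $\Lambda>\lambda-6\ln\lambda$, the trivial bound $\delta(r,m)\le1$ suffices. So assume $\Lambda\le\lambda-6\ln\lambda$.

Take $\ell=\lceil\lambda\rceil$ and $h=\lceil\Lambda\rceil\le\lambda$. Since $r\le m/\lambda^6$, both $k$ and $k'$ are at most $m/\ell$. Let $M$ be the largest multiple of $k'$ that is at most $m/\ell$. Then $M\ell\ge m/2$, and the construction uses at most $m$ values. Put
$$\xi=\ln(r\ell),\qquad\lambda'=\lambda-\ln(2h^3),\qquad g=\lceil(\ell\xi+2)/\lambda'\rceil .$$
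Condition (5) holds because $\ln(M\ell/h^3)\ge\lambda'$. For large $m$ we have $\xi\le\lambda-5\ln\lambda$ and $\lambda'\ge\lambda-4\ln\lambda$, so $1\le g<\ell$.

Let $z=g/\ell$. As $\xi+1\le\lambda'$,
$$\lambda z\le(\xi+1)\frac\lambda{\lambda'}+1\le\xi+\ln(2h^3)+2=\xi+O(\ln\Lambda).$$
With $\kappa=k'/k=1-1/r+1/h$, we have
$$\varphi=\frac{\kappa z}{1-z+\kappa z}\le\frac{\kappa z}{1-z/r}.$$
From $(1-1/r)\xi\le\Lambda+1$ and $\xi/h=O(1)$ we get $\lambda\kappa z\le\Lambda+O(\ln\Lambda)$. Also $z/r=O(\ln\lambda/\lambda)$, and $\Lambda\ln\lambda/\lambda\le\ln\Lambda$ because $e\le\Lambda\le\lambda$. Hence $\lambda\varphi\le\Lambda+O(\ln\Lambda)$. Lemma 2 now gives $\lambda\operatorname{err}(T)\le\Lambda+O(\ln\Lambda)$. ∎

For fixed $r$ and large $m$, the adversary in these tables is right about almost everyone, although (1) reports a confidence of at most $1/r$. The two facts are compatible because the groups were chosen using the sensitive values, and (1) ignores that choice. Theorem 3 measures the largest gap this can create.

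### 5.3 Comparison with Algorithm ART

ART accepts a group of size $N\ge r$ only if its values are distinct and each of them passes the deviation test in Theorem 1 of [15]. Let $f_x=\max_{t\in L}p(s_t:x)$. Rearranged, the test for a value $x$ of $L$ reads
$$p(s_t:x)\ge\psi(f_x)\ \text{ for all }t\in L,\qquad\psi(f)=\frac{(r-1)f}{N-1-(N-r)f}. \tag{6}$$

**Proposition 2.** *Suppose $T$ has a bucketization in which every group has at least $r$ tuples, has distinct values, and satisfies (6) for the accurate distribution. Then $\operatorname{err}(T)\ge1-r^{-1/2}$.*

**Proof:** The function $\psi$ is increasing and convex on $[0,1]$, and $\psi(1/r)=1/N$. In a group $L$, let $\bar f$ be the mean of the $f_x$. Summing (6) over $x$ for one tuple gives $1\ge N\psi(\bar f)$, so $\bar f\le1/r$. Since $p(s_t:t.X)\le f_{t.X}$, accuracy and the Cauchy–Schwarz inequality give
$$\frac1r\ge\frac1n\sum_tp(s_t:t.X)=\frac1n\sum_t\sum_xp(s_t:x)^2\ge(1-\operatorname{err}(T))^2.\qquad∎$$

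So ART's test guarantees much more about the table than $r$-robustness does. For the same reason, there are $r$-eligible tables on which no bucketization passes the test.

## 6. Related Work

The model and formula (1) are taken from Wong et al. [15]. Li, Li and Zhang [9] study a similar adversary, and Martin et al. [11] study knowledge expressed by implications. Without background knowledge the existence question is settled: a table can be made $l$-diverse exactly when no value is held by more than a $1/l$ fraction of it [16]. Entropy $l$-diversity likewise requires the whole table to have entropy at least $\ln l$ [10]. These conditions hold because merging groups preserves privacy. That fails for $r$-robustness, as observed in [15], so Theorem 2 needs a different argument.

It is known that the choice of groups can itself leak information [14, 17]. The adversary of Theorem 3 does not exploit that leak, and does not even look at the release. Permanents have also been used to measure the anonymity of a whole system [4, 8]. We know of no earlier bound on the entropy or guessing error of an $r$-eligible table.

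For weighted permutations, the closest earlier result we know is a standard consequence of Gurvits's form of the van der Waerden inequality [7]: marginals at most $1/r$ force Shannon entropy at least $N(\ln r-1)$ (Lemma 3 below). This does not by itself exclude one very likely permutation. Corollary 1(a) gives the corresponding bound for min-entropy.

If $A$ is doubly stochastic and its *entries* are at most $1/r$, the bound $(e/r)^N$ follows at once from [7]. Nguyen [12] gives the sharp upper bound on the permanent in that setting. Robustness, however, constrains the *marginals*, and these can be very different from the entries even for regular bipartite graphs [1].

Our proof uses two existing tools. One is the inequality of Anari and Oveis Gharan [2] for pairs of stable polynomials. The other is Radhakrishnan's random-order entropy argument [13], in the weighted form developed in [6, 3]. The new step is to apply them to a permutation from which only about $2qN$ pairs have been erased.

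## 7. Conclusion

When the background knowledge is accurate and all values are sensitive, the existence of an $r$-robust release forces conditional entropy at least $\ln r-O(1)$. With many values, it still allows almost every individual to be predictable, and we have determined the least guessing error to first order.

Two questions remain. The best constant in Corollary 1(a) lies between $2e$ and $13.5$. We also do not know the smallest $r$ for which world probabilities must decay exponentially in the group size. They need not for $r=2$, and they must for $r\ge14$.

## 8. Appendix

This appendix proves Theorem 1. We erase a small random part of $\sigma$ and refill the gap with pairs favoured by $F$. Erasing costs little entropy. If $\mathbb E\prod_iF_{i\sigma(i)}$ were large, the refilled permutations would weigh more than all permutations together.

Write $\mu_i$ for row $i$ of $\mu$. For a random permutation $\pi$, let
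$$H_\alpha(\pi)=H(\pi|_R\mid R),$$
where $R$ is independent of $\pi$ and contains each row independently with probability $\alpha$. We use the Gibbs inequality: for nonnegative weights $c$ on a finite set and a random $\omega$ with $c(\omega)>0$ almost surely,
$$\ln\sum_{\omega'} c(\omega')\ge H(\omega)+\mathbb E\ln c(\omega). \tag{7}$$
Equality holds when the law of $\omega$ is proportional to $c$.

A polynomial is *stable* if it does not vanish when all variables have positive imaginary part. We quote three facts.

**(F1)** [7] For every nonnegative $N\times N$ matrix $A$,
$$\operatorname{per}A\ge e^{-N}\inf_{z>0}\frac{\prod_i\sum_jA_{ij}z_j}{\prod_jz_j}.$$

**(F2)** [5] The multiaffine part of a stable polynomial, obtained by keeping only its square-free monomials, is stable or zero.

**(F3)** [2, Theorem 1.1] Let $P=\sum_SP_Sz^S$ and $Q=\sum_SQ_Sz^S$ be multiaffine stable polynomials with nonnegative coefficients. For every vector $\alpha$ with entries in $(0,1)$,
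$$\sum_SP_SQ_S\ \ge\ \prod_v\alpha_v^{\alpha_v}(1-\alpha_v)^{1-\alpha_v}\cdot\inf_{z>0}\frac{P(z)}{z^\alpha}\cdot\inf_{z>0}\frac{Q(z)}{z^\alpha}.$$

**Lemma 3.** *An $A$-weighted permutation satisfies $H(\sigma)\ge\sum_iH(\mu_i)-N$.*

**Proof of Lemma 3:** By (7),
$$\ln\sum_jA_{ij}z_j\ge H(\mu_i)+\sum_j\mu_{ij}\ln(A_{ij}z_j).$$
Sum over $i$ and use that the columns of $\mu$ sum to 1. Then (F1) gives
$$\ln\operatorname{per}A\ge\sum_iH(\mu_i)+\mathbb E\ln A(\sigma)-N .$$
The left side equals $H(\sigma)+\mathbb E\ln A(\sigma)$. ∎

**Lemma 4.** *If $\frac1N\sum_{i,j}\mu_{ij}^2\le q$ and $0<\theta<1$, then*
$$H(\sigma)-H_{1-\theta}(\sigma)\le\theta\sum_iH(\mu_i)+N\int_0^\theta\ln(q+v)\,dv .$$

**Proof of Lemma 4:** Give the rows independent uniform labels $U_i\in[0,1]$, independent of $\sigma$, and let $R=\{i:U_i\ge\theta\}$. For fixed labels, reveal $\sigma$ in decreasing order of label. The chain rule gives
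$$H(\sigma)-H(\sigma|_R)=\sum_{i\notin R}H\big(\sigma(i)\mid\sigma(i')\text{ for all }i'\text{ with }U_{i'}>U_i\big).$$
The values already revealed determine the set of unused columns,
$$S_i=\{\sigma(i'):U_{i'}\le U_i\},$$
and this set contains $\sigma(i)$. Entropy is at most the cross-entropy with respect to the distribution $\mu_{ij}/\mu_i(S_i)$ on $S_i$. So the $i$-th term is at most $H(\mu_i)+\mathbb E\ln\mu_i(S_i)$.

Now average over the labels. Given $\sigma$ and $U_i=v$, each column other than $\sigma(i)$ lies in $S_i$ with probability $v$. The conditional mean of $\mu_i(S_i)$ is therefore at most $\mu_{i\sigma(i)}+v$. The mean of $\mu_{i\sigma(i)}$ over $\sigma$ and a uniform row $i$ is at most $q$. Jensen's inequality gives
$$\frac1N\sum_i\mathbb E\big[\ln\mu_i(S_i)\mid U_i=v\big]\le\ln(q+v).$$
Integrate over $0\le v\le\theta$. ∎

**Lemma 5.** *Let $B$ and $C$ be nonnegative $N\times N$ matrices. Let $\sigma$ and $\tau$ be arbitrary random permutations with $B(\sigma)>0$ and $C(\tau)>0$ almost surely. For $0<\theta<1$,*
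$$\ln\operatorname{per}(B+C)\ge H_{1-\theta}(\sigma)+(1-\theta)\,\mathbb E\ln B(\sigma)+H_\theta(\tau)+\theta\,\mathbb E\ln C(\tau).$$

**Proof of Lemma 5:** Let $I$ and $J$ range over sets of rows and columns of equal size, and let bars denote complements. Define
$$P(x,y)=\sum_{I,J}\operatorname{per}B[I,J]\;x^Iy^{\bar J},\qquad Q(x,y)=\sum_{I,J}\operatorname{per}C[\bar I,\bar J]\;x^Iy^{\bar J}.$$
These are the multiaffine parts of
$$\prod_j\Big(y_j+\sum_iB_{ij}x_i\Big)\qquad\text{and}\qquad\prod_i\Big(x_i+\sum_jC_{ij}y_j\Big).$$
Each factor is a nonzero linear form with nonnegative coefficients, so both products are stable. Since $P$ and $Q$ are nonzero, they are stable by (F2). Expanding the permanent of a sum gives
$$\operatorname{per}(B+C)=\sum_{I,J}\operatorname{per}B[I,J]\,\operatorname{per}C[\bar I,\bar J],$$
which is the left side of (F3).

Take $\alpha=1-\theta$ on the $x$ variables and $\alpha=\theta$ on the $y$ variables. Let $\eta=-\theta\ln\theta-(1-\theta)\ln(1-\theta)$. The first factor in (F3) is $e^{-2N\eta}$.

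The polynomial $P$ is a sum over partial matchings. Apply (7) to the random partial matching $\sigma|_R$, where $R$ keeps each row with probability $1-\theta$. This matching determines $R$, so its entropy is $N\eta+H_{1-\theta}(\sigma)$. It covers each row with probability $1-\theta$ and misses each column with probability $\theta$. Hence for all $x,y>0$,
$$\ln\frac{P(x,y)}{(x,y)^\alpha}\ge N\eta+H_{1-\theta}(\sigma)+(1-\theta)\,\mathbb E\ln B(\sigma).$$

For $Q$, restrict $\tau$ to a set that keeps each row with probability $\theta$. This matching misses each row with probability $1-\theta$ and covers each column with probability $\theta$. Hence
$$\ln\frac{Q(x,y)}{(x,y)^\alpha}\ge N\eta+H_\theta(\tau)+\theta\,\mathbb E\ln C(\tau).$$
Substitute both bounds into (F3). The terms in $\eta$ cancel. ∎

**Proof of Theorem 1:** Put $C_{ij}=\frac23A_{ij}F_{ij}$ and $B=A-C$. Then
$$\mathbb E\prod_iF_{i\sigma(i)}=\Big(\frac32\Big)^N\frac{\operatorname{per}C}{\operatorname{per}A}. \tag{8}$$
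We may assume $\operatorname{per}C>0$. Let $\tau$ be the $C$-weighted permutation, and let $\theta=2q/(1+2q)$. Thus $\theta\le2q$ and $(1-\theta)q=\theta/2$. Since $B\ge A/3$, Lemma 5 applies. We bound its terms in turn.

First, since $\theta\le2q$,
$$\int_0^\theta\ln(q+v)\,dv\le\theta\int_0^1\ln\big(q(1+2v)\big)\,dv=\theta\big(\ln(3^{3/2}q)-1\big).$$
Lemmas 3 and 4 therefore give
$$H_{1-\theta}(\sigma)\ge(1-\theta)H(\sigma)-\theta N\ln(3^{3/2}q). \tag{9}$$

Second, concavity gives $\ln(1-\frac23f)\ge-f\ln3$ for $f\in[0,1]$. By the hypothesis on $F$,
$$(1-\theta)\,\mathbb E\ln B(\sigma)\ge(1-\theta)\,\mathbb E\ln A(\sigma)-\frac{\theta N}2\ln3. \tag{10}$$

Third, by the chain rule and because conditioning reduces entropy,
$$H_\theta(\tau)\ge\theta\sum_iH\big(\tau(i)\mid\tau(1),\dots,\tau(i-1)\big)=\theta H(\tau).$$
With the equality case of (7), this gives
$$H_\theta(\tau)+\theta\,\mathbb E\ln C(\tau)\ge\theta\ln\operatorname{per}C. \tag{11}$$

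Insert (9)–(11) into Lemma 5 and use $H(\sigma)+\mathbb E\ln A(\sigma)=\ln\operatorname{per}A$. We obtain
$$\ln\operatorname{per}A\ge(1-\theta)\ln\operatorname{per}A-\theta N\ln(9q)+\theta\ln\operatorname{per}C .$$
Hence $\operatorname{per}C\le(9q)^N\operatorname{per}A$, and (8) gives the bound $(13.5\,q)^N$. ∎
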